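\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\mathit{len}}
\newcommand{\pen}{\mathit{pen}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SOFT}{\mathrm{SOFT}}

\title{Table Lookup Decoding of Prefix Codes is Optimal in\\ Hierarchical Memory, up to Cell and Frame Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much compression is possible for a given cost of memory accesses during decoding, when the code, the data structure and the decoder may all be chosen freely. The source is memoryless, and its characters are arbitrary bit strings that are not built into the decoder. The memory has any number of levels, with arbitrary access costs and cells of $b$ bits. The text is decoded in frames of $T$ characters, where $T$ is at least the character width times the address width, and only memory accesses are charged.

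We show that the trade-off for prefix codes is described by a bin packing linear program. Any prefix code with any decoder can be replaced by a Shannon code with escapes and plain lookup tables, provided that the cell size and the frame length may grow to $(Tb)^{O(1)}$. The replacement has the same number of cells at every level and no larger expected decode time, and it uses $O(1)$ more bits per character. For arbitrary lossless codes the same holds with a factor of two in the decode time.

As an example, take $n$ equally likely characters of $2\log n$ bits, a memory of $n^\sigma$ cells for a fixed $\sigma\ge1$, and $T,b=n^{o(1)}$. For prefix codes of length $(1+o(1))\log n$, the optimal number of accesses per character is $1/\lfloor\sigma\rfloor+o(1)$. Thus, with memory $n^{2-\epsilon}$, decoding many characters together cannot save any constant fraction of the accesses.
\end{abstract}

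\section{Introduction}

Huffman coding~\cite{huffman} minimizes the length of a prefix-free encoding, but it takes no account of the work needed to decode it. Practical decoders rely on lookup tables, which may resolve a codeword in several steps~\cite{mt} or several codewords in one step~\cite{ckp}. When the alphabet is large, as it is for words or numeric values, these tables do not fit in the fastest memory. It can then be worthwhile to accept a longer encoding in return for fewer slow accesses.

Banchhor, Gajjala, Sabharwal and Sen~\cite{bgss} formulated this as a bi-criterion problem. They fix a decoder, described by a blocking scheme, under which the cost of a character depends only on the length of its codeword. They then seek the shortest code that meets a bound on the decode time. In their \textsc{Soft-LLHC} problem, for instance, the cost is constant up to a length $D$ and grows linearly beyond it. This leads to a more basic question: \emph{what is the best trade-off when the decoder is not fixed?} A decoder might hash, replicate its tables, store sums of characters, or share accesses among many codewords. We answer the question by proving lower bounds for all decoders and matching them, in a sense made precise below, with lookup tables.

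The setting is as follows. There are $n\ge2$ characters with positive frequencies $p_1,\dots,p_n$ that sum to $1$. Each character is a string of $u\ge2$ bits. A \emph{dictionary} is a sequence $x=(x_1,\dots,x_n)$ of distinct such strings, where $x_i$ is the character of \emph{rank} $i$ and has frequency $p_i$. A \emph{frame} is a sequence $I=(I_1,\dots,I_T)$ of independent ranks drawn from $p$.

A \emph{memory hierarchy} is a sequence $\langle(w_1,q_1),\dots,(w_m,q_m)\rangle$ with integers $1\le w_1<\dots<w_m=w$ and reals $q_j\ge0$. Level $j$ has $2^{w_j}$ cells of $b$ bits, and an access to one of them costs $q_j$. We call $w_j$ the \emph{width} of these cells. There is also one free cell, which forms level $0$ with $w_0=q_0=0$. We assume throughout that $T\ge uw$. A decoder that handles one character at a time is allowed for every $T$.

A \emph{scheme} specifies, for every dictionary $x$, the contents of the memory and an encoding of every frame as a bit string. It also has a \emph{decoder}, which receives this string, accesses cells adaptively and must output $x_{I_1},\dots,x_{I_T}$. The decoder is any deterministic procedure that always halts. It may depend on all the parameters and frequencies, but not on $x$. As in the cell-probe model~\cite{yao}, computation is free. In a \emph{prefix scheme}, a frame is encoded by concatenating codewords from a prefix code, which may depend on $x$ in any way.

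The \emph{code length} $\len$ of a scheme is the expected number of bits per character. Its \emph{decode time} $\delta$ is the expected cost of accesses per character. Both are averaged over a uniformly random dictionary, so our lower bounds also apply to worst-case guarantees. Our upper bound holds for every dictionary.

\begin{quote}
{\bf Problem Definition (\textsc{CDOPT}):} Given the frequencies, the hierarchy, the parameters $u,b,T$ and a budget $\Delta\ge0$, the \emph{code and decoder optimization problem} asks for a scheme that minimizes $\len$ subject to $\delta\le\Delta$.
\end{quote}

We next describe the answer. Logarithms are to base $2$. The \emph{length} of rank $i$ is $\ell_i=\lceil\log(1/p_i)\rceil$, and $P_\ell$ is the total frequency of the ranks of length $\ell$. For an integer $D\ge0$, the \emph{size} of a length is $s(\ell)=\max(\ell-D,0)$. A \emph{bundle} $\beta$ consists of a level $j\ge1$ and a multiset of lengths, each strictly between $D$ and $u$, whose sizes sum to at most $w_j$. Write $q_\beta=q_j$, and let $\beta_\ell$ be the multiplicity of $\ell$ in the bundle. Define $\OPT_D(\Delta)$ to be the minimum of
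\[
L(y)=u-\sum_{\ell<u}y_\ell\,(u-\ell)
\]
over all $y,z\ge0$ that satisfy
\begin{equation}\label{eq:lp}
y_\ell\le P_\ell\quad(\ell<u),\qquad
y_\ell\le\sum_\beta \beta_\ell z_\beta\quad(D<\ell<u),\qquad
\sum_\beta q_\beta z_\beta\le\Delta .
\end{equation}
Here $y_\ell$ is the total frequency of the characters that receive a codeword of about $\ell$ bits. The other characters are \emph{escaped}, that is, written out in $u$ bits. The variable $z_\beta$ is the number of lookups of type $\beta$ per character. This is a configuration program for bin packing~\cite{gg}, in which codewords are the items and addresses are the bins.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ such that the following hold for all frequencies, all hierarchies and all $T\ge uw$.
\begin{enumerate}
\item[{\bf (a)}] If $D\ge\gamma\log(Tb)$, then every prefix scheme satisfies $\len\ge\OPT_D(\delta)-O(1)$.
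\item[{\bf (b)}] If $D\ge\log u$, $b\ge u^2w2^D$ and $T\ge4u^6w$, then for every $\Delta\ge0$ there is a prefix scheme with $\delta\le\Delta$ and $\len\le\OPT_D(\Delta)+6$.
\end{enumerate}
\end{theorem}

All constants hidden by $O(\cdot)$ are absolute. The scheme in (b) uses a Shannon code with escapes, stores only verbatim copies of characters, and accesses memory non-adaptively. We call it a \emph{table scheme}.

Our second result covers every lossless code, including arithmetic codes and block codes. Define the penalty
\[
\pen(\ell)=\min\left\{\frac{q_j}{w_j}\,s(\ell)\ :\ j\ge1,\ w_j\ge s(\ell)\right\}.
\]
Let $\SOFT_D(\Delta)$ be the minimum of $L(y)$ subject to $0\le y_\ell\le P_\ell$ and $\sum_\ell y_\ell\,\pen(\ell)\le\Delta$. A length with $s(\ell)>w$ has infinite penalty and must have $y_\ell=0$.

\begin{theorem}\label{thm:any}
If $T\ge uw$ and $D\ge\log(Tbuw)+4$, then every scheme satisfies
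\[
\len\ \ge\ \SOFT_D(\delta)-O(1)\ \ge\ \OPT_D(2\delta)-O(1).
\]
\end{theorem}

For a single level, $\pen$ vanishes up to $D$ and is then linear until the memory is exhausted. A penalty of this shape was adopted in \textsc{Soft-LLHC} to model one particular decoder. Theorem~\ref{thm:any} shows that it arises as a lower bound for all of them.

The two parts of Theorem~\ref{thm:main} use different cell sizes for the same $D$. The next corollary states the sense in which the bounds match.

\begin{corollary}\label{cor:sim}
Every prefix scheme with $T\ge uw$ can be replaced by a table scheme with code length at most $\len+O(1)$ and decode time at most $\delta$. The replacement has the same numbers of cells and the same access costs, and its cell size and frame length are $(Tb)^{O(1)}$. For an arbitrary scheme, the same holds with decode time at most $2\delta$.
\end{corollary}

The change in cell size is of lower order when the alphabet is large compared with $T$ and $b$. In that regime we obtain exact leading constants, as in the following example.

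\begin{corollary}\label{cor:stair}
Fix $\alpha>1$ and $\sigma\ge1$, and let $n\to\infty$. Let the characters be equally likely, let $u=\lceil\alpha\log n\rceil$, and let the hierarchy be $\langle(\lceil\sigma\log n\rceil,1)\rangle$. Every prefix scheme with $T,b=n^{o(1)}$ and $\len\le(1+o(1))\log n$ has $\delta\ge1/\lfloor\sigma\rfloor-o(1)$, and some such scheme has $\delta\le1/\lfloor\sigma\rfloor$. For arbitrary schemes under the same conditions, $\delta\ge1/\sigma-o(1)$.
\end{corollary}

When the codeword of a rank is its binary representation, decoding means reading $T$ entries of an array. A table of all pairs halves the number of accesses. By Corollary~\ref{cor:stair}, no data structure with $n^{1.99}$ cells of subpolynomial size saves even one percent of them on batches of subpolynomial length.

{\em Remark 1.} Both lower bounds are convex in $\delta$. They therefore continue to hold if the scheme uses shared randomness, or if the code and the memory contents change between frames as a function of the earlier text. It suffices to condition on the random bits and the earlier ranks.

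{\em Remark 2.} Theorem~\ref{thm:any} also applies to a one-pass decoder for a long text that has read-only tables and at most $T$ bits of state. Fix the ranks outside a frame. Encode the frame by the state in which the decoder begins it, followed by the bits it reads until the frame is output. This adds at most one bit per character, and we again average by convexity.

\subsection{Related Work}

Length limited coding is the classical way of keeping decoding tables small. Larmore and Hirschberg~\cite{lh} solved it by the Package-Merge algorithm, and Chi and Lian~\cite{cl} recently gave a near-linear time algorithm. Banchhor et al.~\cite{bgss} replaced the hard limit by a budget on a penalty and developed exact and approximate dynamic programs. Farruggia et al.~\cite{ffv} studied a similar bi-criterion problem for LZ77 parsing. These works optimize the encoding for a given kind of decoder.

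Adler and Maggs~\cite{am} and Gagie~\cite{gagie} bounded the space needed to store a nearly optimal code. Gagie, Navarro, Nekrich and Ord\'o\~nez~\cite{gnno} gave compact representations with constant decoding time, one of which escapes the rare characters. The lower bounds in this line of work concern space. They do not restrict the number of accesses once the code fits in memory. Our upper bound combines escapes with tables for several codewords~\cite{ckp} and canonical decoding~\cite{mt}. The main contribution of this paper is in the lower bounds.

Hellerstein et al.~\cite{hkmps} studied storage against accesses for set queries in the indexability model, where a block is a subset of the items. Under that restriction each requested item lies in one accessed block, so a packing is present from the start. In the cell-probe model a character may be computed from many cells jointly, and we have to construct the packing.

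We build on cell sampling~\cite{siegel,ptw,larsen}. Arguments that count address bits, as in asymmetric communication complexity~\cite{mnsw}, lead to ratios such as the $1/\sigma$ of Corollary~\ref{cor:stair}. To reach $1/\lfloor\sigma\rfloor$, we sample \emph{groups} of cells and revise the sampling distribution after every character. The revision uses an elementary weak form of the relation between thresholds and covers~\cite{alwz,fknp,pp}. The proof of Theorem~\ref{thm:any} uses the decomposition into dense sources from lifting theorems~\cite{glmwz,gpw} and presampling~\cite{unruh,cdgs}. We prove the versions of these tools that we need.

\medskip
{\bf Organization of the paper.} Section~\ref{sec:prelim} collects the basic tools. The table scheme is the simplest of our results, and it comes first, in Section~\ref{sec:upper}. Section~\ref{sec:prefix} proves the lower bound for prefix codes and Section~\ref{sec:any} the bound for arbitrary codes. The corollaries are derived in Section~\ref{sec:cor}, and Section~\ref{sec:concl} lists open problems.

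\section{Preliminaries: dictionaries, covers and packings}\label{sec:prelim}

Let $U=2^u$ and $t^+=\max(t,0)$. The \emph{class} $C_\ell$ is the set of ranks of length $\ell$, and $N_\ell=|C_\ell|$. For $i\in C_\ell$ we have $2^{-\ell}\le p_i<2^{1-\ell}$. We write $w(a)$ for the width of a cell $a$. For every integer $s\ge1$, fewer than $2^s$ cells have width less than $s$. In particular there are fewer than $2^{w+1}$ cells, so summing over all sets $R$ of cells gives
\begin{equation}\label{eq:sets}
\sum_R2^{-(w+1)|R|}\le e .
\end{equation}

\begin{proposition}\label{prop:lp}
The functions $\OPT_D$ and $\SOFT_D$ are convex and take values in $[0,u]$. Moreover, $\OPT_D(2\Delta)\le\SOFT_D(\Delta)$.
\end{proposition}
\begin{proof}
The zero solution is feasible, and $L(y)\in[0,u]$ for every feasible $y$. Convexity follows by averaging feasible solutions. Let $y$ be feasible for $\SOFT_D(\Delta)$. For each $\ell>D$ with $y_\ell>0$, take the level $j$ that attains $\pen(\ell)$. Form a bundle at this level from $r=\lfloor w_j/s(\ell)\rfloor\ge w_j/(2s(\ell))$ copies of $\ell$, and give it weight $y_\ell/r$. Its cost is at most $2y_\ell\,\pen(\ell)$.
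\end{proof}

\begin{proposition}\label{prop:dense}
For a uniformly random dictionary, a set $J$ of ranks and any values $v$, we have $\Pr[x_J=v]\le(4/U)^{|J|}$.
\end{proposition}
\begin{proof}
The probability is at most the reciprocal of the product of the $|J|$ largest numbers in $\{1,\dots,U\}$. Their geometric mean is at least $(U!)^{1/U}\ge U/e$.
\end{proof}

The next lemma says that if a random sample is unlikely to contain a member of a family, then the family has a cover of small weight.

\begin{lemma}\label{lem:cover}
Let $\mathcal S$ contain each element $\omega$ of a finite set $\Omega$ independently with probability $\pi(\omega)>0$. Let $\mathcal F$ be a nonempty family of subsets of $\Omega$, each with at most $T$ elements. Suppose that $\mathcal S$ contains a member of $\mathcal F$ with probability less than $1/3$. Then there is a family $\mathcal H$ of nonempty subsets of $\{\omega:\pi(\omega)<1\}$, called \emph{cores}, such that every member of $\mathcal F$ contains a core, every core lies in a member of $\mathcal F$, and
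\[
\sum_{H\in\mathcal H}\ \prod_{\omega\in H}\frac{\pi(\omega)}{T}\ \le\ 1+\ln|\mathcal F| .
\]
\end{lemma}
\begin{proof}
Delete the elements with $\pi(\omega)=1$ from all members of $\mathcal F$. This does not change the probability in the hypothesis. Write $\pi(H)=\prod_{\omega\in H}\pi(\omega)$.

We claim that for every nonempty $\mathcal F'\subseteq\mathcal F$, some nonempty set $H$ is contained in more than a fraction $\pi(H)T^{-|H|}$ of the members of $\mathcal F'$. Suppose not, and let
\[
Z=\frac1{|\mathcal F'|}\sum_{F\in\mathcal F'}\frac{\mathbf 1[F\subseteq\mathcal S]}{\pi(F)} .
\]
Then $\E Z=1$. For independent uniform members $F,F'$ of $\mathcal F'$,
\[
\E Z^2=\E\,\frac1{\pi(F\cap F')}\le\E_F\sum_{H\subseteq F}\frac{\Pr[H\subseteq F']}{\pi(H)}\le\Big(1+\frac1T\Big)^T<3 .
\]
By the Cauchy--Schwarz inequality $\Pr[Z>0]>1/3$, a contradiction.

Now repeatedly choose such a set $H$ for the remaining family, declare it a core, and remove the members that contain it. If a step removes $k$ out of $N$ members, then $\pi(H)T^{-|H|}\le k/N\le\sum_{h=N-k+1}^N1/h$. Summing over the steps gives the bound.
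\end{proof}

We also need the following \emph{merging process} on a set of bins. The bins are partitioned into \emph{clusters}, each with a \emph{budget}. Initially every bin is its own cluster, and its budget is its capacity. To serve an item of size $s$, one chooses $r\ge1$ clusters with budgets $B_1,\dots,B_r\ge s$ and replaces them by their union, with budget $\sum_{h}(B_h-s)$.

\begin{lemma}\label{lem:pack}
If the merging process serves a sequence of items of non-increasing sizes, then these items can be packed into the original bins.
\end{lemma}
\begin{proof}
We show by backward induction that, at every moment, the items still to be served can be packed into the current clusters, regarded as bins whose capacities are their budgets. This is trivial at the end.

Consider a step that serves an item of size $s$. Take this item together with the later items that are packed into the merged cluster. Each has size at most $s$, and their total size is at most $\sum_hB_h-(r-1)s$. Fill the first $r-1$ old clusters in turn, moving on only when the next item does not fit. If any items remain, each of these clusters has load more than $B_h-s$. The remaining items then have total size at most $B_r$, and they fit in the last cluster.
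\end{proof}

\section{A table scheme for \textsc{CDOPT}: Proof of Theorem~\ref{thm:main}(b)}\label{sec:upper}

Take an optimal solution $(y,z)$ of \eqref{eq:lp}. With $y$ fixed, choose $z$ to be a basic solution of least cost, so that fewer than $u$ bundles have positive weight. Every bundle has at most $w$ members. We round the solution in three steps.
\begin{enumerate}
\item Discard the bundles with $z_\beta<1/(u^2w)$, and decrease $y$ as needed for feasibility. The total decrease is at most $1/u$.
\item Set to zero every $y_\ell<1/u^2$ with $\ell>D$. The total decrease is again at most $1/u$.
\item For $D<\ell<u$, choose a maximal subset of $C_\ell$ of frequency at most $(1-1/u)y_\ell$. These subsets fall short of $y$ by at most $1/u+\sum_{\ell>D}2^{1-\ell}\le3/u$ in total. For the other lengths $\ell<u$, choose all of $C_\ell$.
\end{enumerate}
By Kraft's inequality, the chosen ranks have a canonical prefix code with lengths $\ell_i$. Encode a chosen rank by $1$ followed by this codeword, and any other rank by $0$ followed by $x_i$. The code length is at most $\OPT_D(\Delta)+5+1$. The decoder can parse a frame, and recover the chosen ranks and the escaped characters, without any access.

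{\em Tables.} There are at most $2^D$ ranks of length at most $D$, and their characters are kept in the free cell. For $\ell>D$, divide the chosen characters of length $\ell$ into \emph{pages} of at most $2^D$ characters, so that a page number has $s(\ell)$ bits. Consider a bundle $\beta$ at level $j$ and a choice of one page for each of its members. The page numbers together form an address of at most $w_j$ bits, which we pad with zeros. Store copies of these pages at that address. Different bundles use different fields of the cell, so $u\cdot w\cdot2^Du\le b$ bits suffice.

{\em Decode time.} Let $n_\ell$ count the positions of the frame that hold a chosen rank of length $\ell$. Let $\xi$ be the maximum of $n_\ell/(Ty_\ell)$ over all $\ell>D$ with $y_\ell>0$. (If there is no such $\ell$, the free cell suffices.) The decoder makes $\lceil\xi Tz_\beta\rceil$ lookups of each type $\beta$. These have room for at least $\xi Ty_\ell\ge n_\ell$ pages of length $\ell$, so they retrieve all the required characters.

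The variable $n_\ell$ has mean at most $(1-1/u)Ty_\ell$ and variance at most $Ty_\ell$. Hence
\[
\E\xi\le1-\frac1u+\sum_{\ell>D,\ y_\ell>0}\frac1{\sqrt{Ty_\ell}}\le1-\frac1u+\frac{u^2}{\sqrt T}\le1-\frac1{2u}.
\]
Every remaining bundle has $Tz_\beta\ge2u$. The expected number of lookups of type $\beta$ is therefore at most $(1-\frac1{2u})Tz_\beta+1\le Tz_\beta$. This gives $\delta\le\Delta$.\qed

\section{Lower bound for prefix codes: Proof of Theorem~\ref{thm:main}(a)}\label{sec:prefix}

Fix a prefix scheme. We will pack the characters of a frame into the cells that the decoder accesses on that frame, leaving out only characters on which the code saves few bits on average.

The characters are considered from the longest to the shortest. For each of them we sample far fewer cells than there are characters in its class. Such a sample can rarely decode a short codeword, so Lemma~\ref{lem:cover} usually applies. It shows that knowing the character narrows down the addresses of some group of accessed cells. We record this as a step of the merging process, and we raise the probability of sampling that group so that the same address bits are not counted twice.

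\subsection{Short descriptions decode few characters}

A \emph{description} $d$ is a bit string that lists a set $R$ of cells and their contents, marks one of the $T$ positions, and gives a list of strings for every other position. Each field is written in a self-delimiting form that increases its length by a constant factor.

A description defines a partial function $f_d$ on bit strings. Given $c$, consider the concatenations that have $c$ at the marked position and a listed string at every other position. Take the first one on which the decoder, answered from $d$, accesses only cells of $R$. Then $f_d(c)$ is its output at the marked position. For $v\in\{0,1\}^u$ put
\[
h_d(v)=\max\big(\{0\}\cup\{u-|c|:f_d(c)=v\}\big),
\]
and put $h_d=0$ if $d$ is malformed. These functions do not depend on the dictionary.

\begin{lemma}\label{lem:typical}
With probability at least $1-1/u$, the dictionary satisfies, for all $d$ and all $\ell<u$,
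\begin{equation}\label{eq:typical}
\sum_{i\in C_\ell}h_d(x_i)\le8N_\ell+4|d|+4\log u+2 .
\end{equation}
\end{lemma}
\begin{proof}
At most $2^{u-t}$ values $v$ have $h_d(v)=t$. Hence $\sum_v2^{h_d(v)/2}\le U\sum_{t\ge0}2^{-t/2}\le4U$. By Proposition~\ref{prop:dense},
\[
\E\prod_{i\in C_\ell}2^{h_d(x_i)/2}\le16^{N_\ell}.
\]
By Markov's inequality, \eqref{eq:typical} fails for a given pair $(d,\ell)$ with probability at most $2^{-2|d|-1}/u^2$. Since $\sum_d2^{-2|d|-1}=1$, a union bound finishes the proof.
\end{proof}

Let $\len_x$ and $\delta_x$ be the code length and the decode time for a dictionary $x$. It suffices to prove that every $x$ satisfying \eqref{eq:typical} has
\begin{equation}\label{eq:goal}
\len_x\ge\OPT_D(\delta_x)-O(1).
\end{equation}
Indeed, the other dictionaries cause a loss of at most $u\cdot(1/u)$ in the average, and $\OPT_D$ is convex. So fix such an $x$. We may assume $\len_x<u$, as \eqref{eq:goal} is trivial otherwise. Let $c_i$ be the codeword of rank $i$, and call $g(i)=(u-|c_i|)^+$ its \emph{saving}.

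\subsection{The sampling process}

Call a length $\ell$ \emph{active} if $D<\ell<u$ and $P_\ell\ge1/u^2$. For such a length, $N_\ell\ge2^{\ell-1}/u^2$, and the mean codeword length within $C_\ell$ is at most $\len_x/P_\ell\le u^3$. Put
\[
K_\ell=\left\lceil\frac{2^\ell}{Tu^5}\right\rceil .
\]
We take $\gamma$ large enough that $2^D\ge Tu^5$. Then $K_\ell\le2^{\ell+1}/(Tu^5)$.

We generate the frame in stages. First draw the length at each position, and call the result the \emph{pattern}. Rename the positions so that those with active lengths are $1,\dots,T'$, in non-increasing order of length. Let $s_1\ge\dots\ge s_{T'}\ge1$ be their sizes. Draw the ranks at the inactive positions. For an active position $k$ of length $\ell$, draw a \emph{pool} $Q_k$ of $K_\ell$ independent samples from $p$ conditioned on $C_\ell$. Finally let $I_k$ be a uniformly random entry of $Q_k$. The resulting frame has the correct distribution. The pools will allow a short description to list valid codewords for the later positions.

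The \emph{context} of step $k$ consists of the pattern, the inactive ranks, the ranks $I_1,\dots,I_{k-1}$ and the pools $Q_{k+1},\dots,Q_{T'}$. A set $R$ of cells \emph{resolves} a rank $i$ at step $k$ if the decoder accesses only cells of $R$ on some frame that
\begin{itemize}
\item has rank $i$ at position $k$,
\item agrees with $I$ at the inactive positions and at positions $1,\dots,k-1$, and
\item has an entry of $Q_h$ at every position $h$ with $k<h\le T'$.
\end{itemize}
This relation depends only on the context. It is preserved when $R$ is enlarged.

We now define weights $\mu_0\le\mu_1\le\dots\le\mu_{T'}$ on the nonempty sets of at most $T$ cells, such that $\mu_k$ has total weight at most $m+1+k$. Let $\mu_0(\{a\})=2^{-w(a)}$ for each cell $a$, and let $\mu_0$ vanish on all other sets. Put $\Lambda=1+T\ln(T2^{w+1})$.

At step $k$, a cell is \emph{wide} if its width is at least $s_k$, and \emph{narrow} otherwise. Let $\Omega$ be the support of $\mu_{k-1}$. Using fresh randomness, sample each $G\in\Omega$ independently with probability
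\[
\pi(G)=\min\{1,\ T\Lambda\,2^{s_k}\mu_{k-1}(G)\}.
\]
Let $R_k$ consist of the cells in the sampled sets and all the narrow cells. Since $m\le w\le T$,
\begin{equation}\label{eq:sample}
\E|R_k|\le2^{s_k}\big(1+T^2\Lambda(m+1+T)\big)\le2^{s_k}\,T^{O(1)} .
\end{equation}
Call position $k$ \emph{exceptional} if $R_k$ resolves $I_k$ with probability at least $1/3$, where the probability is over this sampling only. In that case put $\mu_k=\mu_{k-1}$.

Otherwise, let $\mathcal F$ consist of all collections of pairwise disjoint members of $\Omega$ that have at most $T$ cells in total and that, together with the narrow cells, resolve $I_k$. A collection can be specified by at most $T$ cells, each with a label from $\{1,\dots,T\}$. Hence $|\mathcal F|\le(T2^{w+1})^T$. The sample contains a member of $\mathcal F$ with probability less than $1/3$. Take the cores given by Lemma~\ref{lem:cover}, chosen by a fixed rule, or no cores if $\mathcal F$ is empty. To obtain $\mu_k$ from $\mu_{k-1}$, add for each core $\{G_1,\dots,G_r\}$ the amount
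\begin{equation}\label{eq:update}
\prod_{h=1}^r2^{s_k}\mu_{k-1}(G_h)=\prod_{h=1}^r\frac{\pi(G_h)}{T\Lambda}
\end{equation}
to the weight of $G_1\cup\dots\cup G_r$. The equality holds because $\pi(G_h)<1$. As $r\ge1$ and $1+\ln|\mathcal F|\le\Lambda$, the added weight is at most $1$ in total, as required.

Note that $\mu_{k-1}$ is determined by the context of step $k$ and the pools $Q_1,\dots,Q_k$. It does not depend on which entry of $Q_k$ is selected as $I_k$.

\begin{lemma}\label{lem:packed}
For every outcome, the sizes of the active positions that are not exceptional can be packed into the cells accessed on the frame $I$, where a cell $a$ is a bin of capacity $w(a)$.
\end{lemma}
\begin{proof}
Let $A$ be the set of accessed cells. Let $k^*$ be the first step at which $A$ has at least $T$ wide cells, or $T'+1$ if there is no such step. We run the merging process on $A$ for the non-exceptional positions $k<k^*$. Only clusters of wide cells will be used. Since a wide cell stays wide, every cluster consists of wide cells or is a single narrow cell. We maintain the invariant that, after step $k$, a cluster $G$ with budget $B$ has $\mu_k(G)\ge2^{-B}$. This holds initially.

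Consider a non-exceptional step $k<k^*$. The frame $I$ itself shows that $A$ resolves $I_k$. The clusters of wide cells therefore form a member of $\mathcal F$, and they include a core $\{G_1,\dots,G_r\}$. Let $B_h$ be the budget of $G_h$. From $\pi(G_h)<1$ we get $2^{s_k-B_h}<1$, so $B_h>s_k$. We serve position $k$ with these clusters. By \eqref{eq:update}, their union has weight at least $\prod_h2^{s_k-B_h}$, which is the invariant for the new cluster. No weight decreases, so the invariant also holds for the other clusters.

Lemma~\ref{lem:pack} now packs these positions, and they occupy at most $k^*-1$ cells. If $k^*\le T'$, at least $T-k^*+1$ cells of $A$ with width at least $s_{k^*}$ remain empty. Each remaining position can be given one of them.
\end{proof}

\begin{lemma}\label{lem:exceptional}
If $\gamma$ is large enough, the expected total saving at the exceptional positions is $O(T)$.
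\end{lemma}
\begin{proof}
Condition on the pattern and fix a step $k$, of length $\ell$. Write $K=K_\ell$ and $N=N_\ell$. For $i\in C_\ell$, let $g_R(i)=g(i)$ if $R$ resolves $i$, and let $g_R(i)=0$ otherwise. Let $\bar g_R$ be the mean of $g_R$ under $p$ conditioned on $C_\ell$. The selection of an entry of $Q_k$ is independent of the context, the pools and $R_k$. Therefore
\begin{equation}\label{eq:exc}
\E\big[g(I_k)\,\mathbf 1[k\text{ is exceptional}]\big]\le3\,\E\,g_{R_k}(I_k)=\frac3K\,\E\sum_{i\in Q_k}g_{R_k}(i),
\end{equation}
where sums over pools count multiplicities.

The set $R_k$ may depend on $Q_k$, so we use a bound for all $R$ simultaneously. The pool $Q_k$ is independent of the context, and $e^t\le1+2t$ for $t\in[0,1]$. For a fixed context and a fixed $R$, it follows that
\[
\E\exp\Big(\frac1u\Big(\sum_{i\in Q_k}g_R(i)-2K\bar g_R\Big)\Big)\le1 .
\]
Multiply by $2^{-(w+1)|R|}$ and sum over $R$ using \eqref{eq:sets}. Inside the expectation, keep only the term $R=R_k$. Jensen's inequality then gives
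\begin{equation}\label{eq:pool}
\frac1K\,\E\sum_{i\in Q_k}g_{R_k}(i)\le2\,\E\,\bar g_{R_k}+\frac uK\big(1+(w+1)\E|R_k|\big).
\end{equation}

To bound $\bar g_R$, form the following description $d$. It lists $R$ with its true contents and marks position $k$. It gives the true codeword at the inactive and earlier positions, and the codewords of the pool at each later position. Suppose that $R$ resolves $i$. Then $f_d(c_i)$ is defined. Every concatenation considered in its definition encodes a frame with rank $i$ at the marked position, and the run that is used sees only true contents. By correctness of the decoder, $f_d(c_i)=x_i$. Thus $g_R(i)\le h_d(x_i)$ for all $i\in C_\ell$.

Each rank has conditional probability at most $2/N$ in its class. Also $N\ge Tu$, by our choice of $\gamma$. So \eqref{eq:typical} gives $\bar g_R=O(1+|d|/N)$. If $Y$ denotes the length of the encoding of $I$, then
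\[
|d|=O\Big((b+w)|R|+T+Y+\sum_{h>k}\ \sum_{i\in Q_h}|c_i|\Big).
\]
The later pools have at most $K$ entries each. Hence the double sum has expectation at most $TKu^3\le2^{\ell+1}/u^2\le4N$.

By \eqref{eq:sample}, $\E|R_k|\le2^{\ell-D}T^{O(1)}$, whereas $K$ and $N$ are at least $2^\ell/T^{O(1)}$. Since $2^D\ge(Tb)^\gamma$, a large enough absolute constant $\gamma$ ensures that
\[
(b+w)\E|R_k|\le N\qquad\text{and}\qquad u\big(1+(w+1)\E|R_k|\big)\le K .
\]
By \eqref{eq:pool}, the quantity in \eqref{eq:exc} is now $O\big(1+\E[Y\mid\text{pattern}]/(Tu)\big)$. Sum over the at most $T$ steps and average over the pattern. As $\E Y=T\len_x<Tu$, the result is $O(T)$.
\end{proof}

\subsection{Completing the proof}

For an active $\ell$, let $Ty_\ell$ be the expected number of non-exceptional positions of length $\ell$. For the other $\ell<u$, let $y_\ell=P_\ell$ if $\ell\le D$, and let $y_\ell=0$ otherwise. Each nonempty bin in Lemma~\ref{lem:packed} is a bundle. Let $Tz_\beta$ be the expected number of bins of type $\beta$. Every bin is an accessed cell, so $(y,z)$ is feasible for \eqref{eq:lp} with $\Delta=\delta_x$.

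The quantity $u-\len_x$ is at most the expected saving per position. The exceptional positions contribute $O(1)$ to it, by Lemma~\ref{lem:exceptional}. The inactive lengths strictly between $D$ and $u$ have total frequency at most $1/u$, and contribute at most $1$. At every other position we use
\[
g(i)\le(u-\ell_i)^++(\ell_i-|c_i|)^+ .
\]
The first terms contribute exactly $\sum_\ell y_\ell(u-\ell)$. For the second terms, the bound $\log t\le t$ and Kraft's inequality give
\[
\sum_ip_i(\ell_i-|c_i|)^+\le1+\sum_ip_i\Big(\log\frac{2^{-|c_i|}}{p_i}\Big)^+\le1+\sum_i2^{-|c_i|}\le2 .
\]
Hence $\len_x\ge L(y)-O(1)\ge\OPT_D(\delta_x)-O(1)$. This proves \eqref{eq:goal} and Theorem~\ref{thm:main}(a).\qed

\section{Lower bound for arbitrary codes: Proof of Theorem~\ref{thm:any}}\label{sec:any}

For an arbitrary code, a short description can no longer list valid encodings position by position. We instead identify the ranks about which a set of cells is informative. We first treat the hierarchy as having only a fast part and a slow part, and then combine the bounds for the different ways of dividing it.

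A nonempty set $\mathcal X$ of dictionaries is \emph{$(J,\kappa)$-dense} if it has two properties. Its members agree on the ranks in $J$. For every set $J'$ disjoint from $J$ and all values $v$, at most a fraction $(\kappa/U)^{|J'|}$ of its members have $x_{J'}=v$. By Proposition~\ref{prop:dense}, the set of all dictionaries is $(\emptyset,4)$-dense. The following lemma is the density-restoring partition of~\cite{glmwz,gpw}.

\begin{lemma}\label{lem:restore}
Let $\mathcal X$ be $(J,\kappa)$-dense and let $\mathcal E\subseteq\mathcal X$. Then $\mathcal E$ can be partitioned so that each part is $(J\cup J',2\kappa)$-dense for some $J'$ disjoint from $J$. Moreover, for every $t$, the parts with $|J'|\ge t$ have at most $2^{-t}|\mathcal X|$ members in total.
\end{lemma}
\begin{proof}
Let $\mathcal E'$ be the portion of $\mathcal E$ that is not yet assigned. Choose a maximal $J'$, disjoint from $J$, such that some event $x_{J'}=v$ holds for at least a fraction $(2\kappa/U)^{|J'|}$ of $\mathcal E'$. The empty set qualifies, so such a $J'$ exists. The members of $\mathcal E'$ that satisfy this event form the next part, which is dense by maximality. Density of $\mathcal X$ gives $|\mathcal E'|(2\kappa/U)^{|J'|}\le|\mathcal X|(\kappa/U)^{|J'|}$. Thus, when a part with $|J'|\ge t$ is first chosen, at most $2^{-t}|\mathcal X|$ members are unassigned.
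\end{proof}

\subsection{Two levels}

Fix a scheme and an index $j\in\{1,\dots,m+1\}$. The levels below $j$ are \emph{fast} and the others are \emph{slow}. A length $\ell$ is \emph{long} if $D+w_{j-1}<\ell<u$. For a set $A$ of cells let $w(A)=\sum_{a\in A}w(a)$. Let $W_j=\E\,w(A)/T$, where $A$ is the set of slow cells accessed on the frame.

\begin{lemma}\label{lem:two}
There is a vector $y$ with $0\le y_\ell\le P_\ell$ such that
\[
\sum_{\ell\text{ long}}y_\ell\,s(\ell)\le W_j\qquad\text{and}\qquad\len\ge L(y)-O(1).
\]
\end{lemma}
\begin{proof}
If $\len\ge u$, take $y=0$. So assume $\len<u$.

{\em Partitions.} The fast levels hold $F\le2b\,2^{w_{j-1}}$ bits. Group the dictionaries by the contents of these levels, and apply Lemma~\ref{lem:restore} to each group. The part containing $x$ is then $(J_0(x),8)$-dense for some set $J_0(x)$. Next, separately for every set $A$ of slow cells, split each part by the contents of $A$ and apply the lemma again. This gives a partition $\mathcal P_A$, in which the part containing $x$ is $(J_0(x)\cup J_A(x),16)$-dense.

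Put $\lambda=\log u+2$. Summing the bound of Lemma~\ref{lem:restore} over the possible contents gives
\[
\Pr\big[|J_0|\ge F+\lambda\big]\le2^{-\lambda},\qquad
\Pr\big[|J_A|\ge(b+w+1)|A|+\lambda\big]\le2^{-\lambda-(w+1)|A|}.
\]
Call $x$ \emph{good} if none of these events occurs, for any $A$. By \eqref{eq:sets}, $x$ is good with probability at least $1-(1+e)/(4u)\ge1-1/u$.

{\em Code length.} Consider a run of the decoder that accesses the set $A$ of slow cells and outputs the characters of a frame $I$. Position $t$ is \emph{known} if $I_t\in J_0(x)\cup J_A(x)$ or if $I_t$ occurs earlier in the frame. Otherwise it is \emph{fresh}. For a bit string $\tau$, define
\[
\Phi(\tau,x)=\prod_{t\text{ fresh}}\frac{p_{I_t}U}{16}
\]
if the run on $\tau$, with the memory for $x$, outputs the characters of some frame $I$. Put $\Phi(\tau,x)=0$ if it does not.

We claim that $\E_x\Phi(\tau,x)\le1$ for every $\tau$. If the run for $x$ accesses exactly the slow cells $A$, then the run is the same for every dictionary in the part of $\mathcal P_A$ that contains $x$. The parts arising in this way therefore partition the set of dictionaries. On such a part, the output is fixed, and so are the characters with ranks in $J_0\cup J_A$. This determines which positions are fresh. Suppose there are $f$ of them. For any $f$ distinct ranks outside $J_0\cup J_A$, at most a fraction $(16/U)^f$ of the part assigns the fresh outputs to these ranks. Summing over the choices of ranks shows that $\Phi$ has mean at most $1$ on the part. This proves the claim.

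The weights $\nu(\tau)=2^{-|\tau|}/((|\tau|+1)(|\tau|+2))$ sum to $1$. For a fixed dictionary, different frames have different encodings. Thus, if $\tau$ is the encoding of the random frame $I$,
\[
\E_{x,I}\,\frac{\nu(\tau)\,\Phi(\tau,x)}{\prod_tp_{I_t}}\le1 .
\]
Taking logarithms and using Jensen's inequality, we obtain
\[
T\len+2\log(T\len+2)\ \ge\ \E\Big[\sum_{t\text{ known}}\log\frac1{p_{I_t}}+\sum_{t\text{ fresh}}(u-4)\Big].
\]
Since $\len<u\le T$, this implies
\begin{equation}\label{eq:known}
u-\len\le\frac1T\,\E\sum_{t\text{ known}}(u-\ell_{I_t})^++O(1).
\end{equation}

{\em Known positions.} For long $\ell$, let $Ty_\ell$ be the expected number of positions of length $\ell$ with $I_t\in J_A(x)$, counted only when $x$ is good. For the other $\ell<u$, let $y_\ell=P_\ell$.

A long position can be known without being counted in three ways: $x$ is not good, or $x$ is good and $I_t\in J_0(x)$, or $I_t$ is a repetition. A long rank has frequency at most $2^{-D-w_{j-1}}$. The three probabilities are therefore at most $1/u$, $(2b+\lambda)2^{-D}$ and $T2^{-D}$. Each is at most $1/u$, because $2^D\ge16Tbuw$. Hence \eqref{eq:known} gives $\len\ge L(y)-O(1)$.

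{\em Accesses.} Fix a good $x$. For any set $A$ of slow cells, let $V_A$ be the total size of the long positions with $I_t\in J_A(x)$. We have $p_i2^{\ell_i-D}\le2^{1-D}$ and $|J_A(x)|\le3bw|A|+2u$. Independence of the positions gives
\[
\E_I\,2^{V_A}\le\big(1+2^{1-D}|J_A(x)|\big)^T\le\exp\Big(\frac{3bw|A|+2u}{8buw}\Big)\le2^{|A|+1}.
\]
Consequently,
\[
\E_I\sum_A2^{V_A-w(A)}\le2\prod_{a\text{ slow}}\big(1+2^{1-w(a)}\big)\le2e^{2m}.
\]
Keep only the term for the set $A$ that is actually accessed. By Jensen's inequality, $\E V_A\le\E\,w(A)+3m+1$. Averaging over $x$ and using $T\ge uw\ge um$, we get
\[
\sum_{\ell\text{ long}}y_\ell\,s(\ell)\le W_j+4/u .
\]
Long lengths have size at least $1$. We can thus remove the excess by decreasing $y$ by at most $4/u$ in total, which raises $L(y)$ by at most $4$.
\end{proof}

\subsection{Any number of levels}

For $0\le\theta\le\sum_{\ell<u}P_\ell$, let $y^\theta$ be the vector of total mass $\theta$ that fills the capacities $P_1,P_2,\dots$ in this order. For each $j$, minimizing $L(y)$ under the linear constraints of Lemma~\ref{lem:two} is a fractional knapsack problem. The lengths that are not long are free, and $(u-\ell)/s(\ell)$ decreases over the long lengths. So an optimal solution has the form $y^{\theta_j}$, and $\len\ge L(y^{\theta_j})-O(1)$.

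Let $y=y^\theta$ for $\theta=\min_j\theta_j$. Then $\len\ge L(y)-O(1)$. Since $y\le y^{\theta_j}$ for every $j$, we also have
\begin{equation}\label{eq:nested}
\sum_{\ell:\ s(\ell)>w_{j-1}}y_\ell\,s(\ell)\le W_j\qquad(j=1,\dots,m+1).
\end{equation}
As $W_{m+1}=0$, the vector $y$ vanishes on the lengths of infinite penalty.

Put $\rho_0=0$ and $\rho_j=\min_{k\ge j}q_k/w_k$ for $1\le j\le m$. This sequence is non-decreasing. If $w_{j-1}<s(\ell)\le w_j$, then $\pen(\ell)=\rho_js(\ell)$. Let $r_k$ be the expected number of distinct cells accessed at level $k$, divided by $T$, so that $W_j=\sum_{k\ge j}r_kw_k$. Multiplying \eqref{eq:nested} by $\rho_j-\rho_{j-1}$ and summing over $j\le m$ gives
\[
\sum_\ell y_\ell\,\pen(\ell)\le\sum_{j=1}^m(\rho_j-\rho_{j-1})W_j=\sum_{k=1}^m\rho_kr_kw_k\le\sum_{k=1}^mq_kr_k\le\delta .
\]
Thus $L(y)\ge\SOFT_D(\delta)$, which proves the first inequality of the theorem. The second follows from Proposition~\ref{prop:lp}.\qed

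\section{Consequences: Proofs of Corollaries~\ref{cor:sim} and~\ref{cor:stair}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Since $uw\le T$, some integer $D=O(\log(Tb))$ satisfies the hypotheses of Theorems~\ref{thm:main}(a) and~\ref{thm:any}. In particular $D\ge\log u$. The function $\OPT_D$ does not depend on the cell size or the frame length. Apply Theorem~\ref{thm:main}(b) with cell size $u^2w2^D$ and frame length $4u^6w$. Take $\Delta=\delta$ for a prefix scheme, and $\Delta=2\delta$ for an arbitrary scheme.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stair}]
All ranks have length $\ell=\lceil\log n\rceil$. If $D\ge1$ and $D=o(\log n)$, then $w/s(\ell)$ is at least $\sigma$ and tends to $\sigma$. For large $n$, the largest bundle therefore has exactly $\lfloor\sigma\rfloor$ members, and
\begin{align*}
\OPT_D(\Delta)&=u-(u-\ell)\min\{1,\lfloor\sigma\rfloor\Delta\},\\
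\SOFT_D(\Delta)&=u-(u-\ell)\min\{1,(\sigma+o(1))\Delta\}.
\end{align*}
When $T,b=n^{o(1)}$, both lower bounds apply with such a $D$. As $u-\ell=(\alpha-1+o(1))\log n$, a code length of $\ell+o(\log n)$ forces the relevant minimum to be $1-o(1)$. For the upper bound, use Theorem~\ref{thm:main}(b) with $D=\lceil\log u\rceil$ and $\Delta=1/\lfloor\sigma\rfloor$. The required cell size and frame length are polylogarithmic in $n$.
\end{proof}

\section{Conclusion and open problems}\label{sec:concl}

We have determined the trade-off between code length and decode time for prefix codes over all decoders, up to $O(1)$ bits per character and a polynomial change in cell size and frame length. Within these tolerances, the only useful ways of saving accesses are to escape a character and to let several codewords share an address. Other lossless codes can gain at most a further factor of two in decode time.

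We do not know whether that factor is real. Extending Theorem~\ref{thm:main}(a) to arbitrary codes would need a substitute for the pools, which rely on a frame being a concatenation of codewords. A second question is to find the exact trade-off for the same cell size and frame length on both sides. Our lower bounds say nothing about accesses for alphabets with at most $2^D$ equally likely characters, and they treat all levels as having the same cell size. Finally, a decoder that may write to slow memory and delay its output without limit can sort its lookups. Lower bounds for such decoders remain open.

\end{document}
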